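# Window Cuts for Hybrid System Control: Exact Feasibility in Polynomial Time at a Fixed Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the $n$-period hybrid control problem with $m$ explicitly listed modes, affine dynamics, bounded polyhedral constraints and convex quadratic costs. A mode schedule has *margin* $\delta$ if it remains feasible, with the continuous variables re-optimized, whenever the dynamics of each period are perturbed by at most a fraction $\delta$ of the state range. We show that cuts involving $O(1/\delta)$ consecutive periods separate all infeasible schedules from all schedules with margin $\delta$. If such a schedule exists, the resulting algorithm returns an exactly feasible solution that costs no more than the best worst-case cost under these perturbations. Its running time is $m^{O(1/\delta)}$ times a polynomial in the input size, for any horizon and state dimension, and the plant need not be stable.

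We extend the approach to infinite-horizon control under i.i.d. disturbances with finitely many values. The benchmark there is the best robust policy whose modes ignore the perturbations and whose inputs respond to them affinely. At fixed accuracy, the time is doubly exponential in $1/\delta$. The first dependence on $\delta$ is necessary under the exponential time hypothesis, and the second is necessary unconditionally.

**Index Terms**—Hybrid system control, feasibility cuts, Benders decomposition, robustness margin, computational complexity.

## I. Introduction

A hybrid system couples discrete mode choices with continuous dynamics. Model predictive control of such a system repeatedly solves a hybrid control problem (HCP) of the form

$$
\begin{aligned}
\min\ & \sum_{t=1}^{n} c_t(z_t,v_t)\\
\text{s.t. }& x_{t+1}=g_t(z_t,v_t), && t\in[n-1],\\
& v_t=(x_t,y_t)\in P_t(z_t),\quad z_t\in[m], && t\in[n],
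\end{aligned}\tag{1}
$$

where $x_t\in\mathbb R^{d_x}$ is the state, $y_t\in\mathbb R^{d_y}$ is the input, and $z_t$ is one of $m\ge2$ modes. In each mode, $c_t$ is convex quadratic, $g_t$ is affine, and $P_t(z_t)\subseteq X_t\times\mathbb R^{d_y}$ is a polytope. The state sets $X_t$ are nonempty polytopes, typically boxes. All data are rational, polytopes are given by inequalities, and $L$ is the input size. We call $z=(z_1,\dots,z_n)$ a *schedule*.

Problem (1) covers piecewise affine systems with polyhedral guards. It also covers the model of Lee, Im and Atamtürk [1], with the terminal state counted as a period. Those authors note that the problem is NP-hard and derive cuts from one period at a time. They compare these cuts with a formulation that couples two periods [2]. Both approaches leave gaps in their experiments, and neither is consistently faster.

This raises a basic question: how many periods must be considered together before branching becomes unnecessary? We show that the answer is governed by a robustness margin, and not by the horizon or the dimension.

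For $r=(r_1,\dots,r_{n-1})$, let $F(z,r)$ be the optimal value of (1) with the schedule fixed to $z$ and the dynamics replaced by
$$x_{t+1}=g_t(z_t,v_t)+r_t .$$
Infeasible problems have value $+\infty$. Define

$$
\Delta=\prod_{t=1}^{n-1}(X_{t+1}-X_{t+1}),\qquad 
F_\delta(z)=\max_{r\in\delta\Delta}F(z,r),\qquad 
\mathrm{OPT}_\delta=\min_z F_\delta(z).\tag{2}
$$

For boxes, $r\in\delta\Delta$ means that each coordinate is perturbed by at most $\delta$ times its range. The optimal value of (1) is $\mathrm{OPT}_0$, and $z$ has *margin* $\delta$ if $F_\delta(z)<\infty$.

*Contributions.* Our main result, Theorem 5, is a cutting-plane algorithm with running time $m^{O(1/\delta)}\operatorname{poly}(L)$. It returns a feasible solution of (1) with cost at most $\mathrm{OPT}_\delta$, or correctly reports that no schedule has margin $\delta$. The dynamics and all constraints hold exactly. This matters for unstable plants, where a small residual in the dynamics can grow exponentially.

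The algorithm is an approximation scheme when an optimal schedule has a fixed margin (Corollary 6). A variant needs the margin only at switching times (Corollary 9). Another finds the global optimum in polynomial time when that optimum is sufficiently well separated and insensitive to perturbations (Corollary 10). Theorem 11 treats infinite-horizon control with finitely many disturbance values, against affine robust policies. Theorem 12 shows that the dependence on $\delta$ has the right form in both settings, assuming the exponential time hypothesis in the first.

Our cuts may remove feasible schedules that lack the margin, and the returned schedule need not have the margin itself. The results are worst-case bounds; we report no computations.

Section II discusses related work. Section III develops the cuts, first for windows of periods and then for windows of blocks. Section IV adds disturbances, Section V gives the lower bounds, and Section VI concludes.

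## II. Literature review

One line of work strengthens convex relaxations of the HCP [1]–[3]. These relaxations are often effective, but they can be arbitrarily loose [2]. A compact multi-period convex hull is known for fully actuated systems without bounds and with linear input costs [4]. Decision diagrams [5] and parametric dynamic programming [6] give exact or approximate solutions of structured quadratic problems with indicators. Their guarantees rely on low rank or graph structure and do not cover general hard constraints on the continuous variables.

A second line handles general constraints by approximating the state space or the value function. Examples include the linear programs of Bienstock and Muñoz [7], nonconvex dual dynamic programming [8], and robustly complete abstractions [9]. Their bounds are exponential in the state dimension. Abstractions built from mode sequences avoid a grid but assume incremental stability [10].

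Benders decomposition separates the schedule from the continuous variables. Short infeasibility certificates are known to help in practice [11], [12], and certificates can be shifted in time to produce further cuts [13]. Our algorithm belongs to this family. It shortens certificates by perturbing the dynamics, which leads to a polynomial bound on the number of cuts at a fixed margin.

Several ingredients are borrowed. Measuring difficulty by the distance to infeasibility is due to Renegar [14]. Averaging over shifted partitions is Baker's technique [15], and averaging staggered controllers appears in online convex optimization [16]. Affine disturbance feedback is standard [17], and Corollary 10 is in the spirit of algorithms for stable instances [18]. We know of no earlier method for (1) that combines exact feasibility and a cost guarantee with time polynomial in both horizon and dimension at a fixed margin.

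## III. Window cuts for HCP

### A. Window subproblems

Fix an integer $k\ge2$. The *windows* are the $N=n+k-1$ integer intervals
$$I_s=[s,s+k-1]\cap[n],\qquad s=2-k,\dots,n.$$
Every period lies in exactly $k$ windows. For $I_s=[a,b]$, define

$$
\begin{aligned}
\psi_s(z,r)=\min\ &\sum_{t=a}^b c_t(z_t,v_t)\\
\text{s.t. }& v_t\in P_t(z_t), && a\le t\le b,\\
& x_{t+1}=g_t(z_t,v_t)+r_t, && a\le t<b,\\
& g_b(z_b,v_b)\in X_{b+1} && \text{if } b<n.
\end{aligned}\tag{3}
$$

The first state $x_a$ is a variable of (3). The value depends on $z$ only through the word $\sigma=z_{I_s}$, so we also write $\psi_s(\sigma,r)$. Both $\psi_s(z,\cdot)$ and $F(z,\cdot)$ are convex, since they are value functions of convex programs in the right-hand side.

We first show that perturbing the windows separately cannot overestimate the worst-case cost.

**Proposition 1.** *For every schedule $z$, every $\delta\ge0$, and any perturbations $r^s\in\delta\Delta$, one for each window,*
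$$\sum_s\psi_s(z,r^s)\le kF_\delta(z).$$

*Proof.* Assume $F_\delta(z)<\infty$, and fix a residue $j$ modulo $k$. The windows with $s\equiv j$ partition $[n]$. Set $r_t=r^s_t$ if $t$ and $t+1$ lie in the same window $I_s$ of this partition, and set $r_t=0$ otherwise. Then $r\in\delta\Delta$.

An optimal solution for $F(z,r)$ restricts to a feasible solution of (3) on each of these windows. The last constraint holds because $r_b=0$ gives $g_b=x_{b+1}\in X_{b+1}$. Hence
$$\sum_{s\equiv j}\psi_s(z,r^s)\le F(z,r)\le F_\delta(z).$$
Summing over the $k$ residues proves the claim. ∎

The converse is the key step. A small perturbation makes the cost or infeasibility of a whole schedule visible in its windows.

**Proposition 2.** *For every schedule $z$, one can compute in time polynomial in $L$ and $k$ a perturbation $r\in\frac1{k-1}\Delta$ such that*
$$\sum_s\psi_s(z,r)\ge kF(z,0).$$
*In particular, if $z$ is infeasible, then some window is infeasible under $r$.*

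*Proof.* If some $P_t(z_t)$ is empty, take $r=0$. Otherwise, consider multipliers $\lambda_1,\dots,\lambda_{n-1}\in\mathbb R^{d_x}$ and $\theta\in\{0,1\}$. Terms containing $\lambda_0$ or $\lambda_n$ are understood to be zero. Let
$$D_t=\min_{v=(x,y)\in P_t(z_t)}\big\{\theta c_t(z_t,v)+\lambda_t^\top g_t(z_t,v)-\lambda_{t-1}^\top x\big\}.$$

If $z$ is feasible, take $\theta=1$. Duality for convex quadratic programs gives $\lambda$ with $\sum_tD_t=F(z,0)$. If $z$ is infeasible, take $\theta=0$. Farkas' lemma gives $\lambda$ with $\sum_tD_t>0$. In both cases $\lambda$ is computable in polynomial time by quadratic and linear programming [19].

Let $p_t$ and $q_t$ be vertices of $X_{t+1}$ that maximize and minimize $\lambda_t^\top x$, respectively. Set
$$r_t=\frac{p_t-q_t}{k-1}.\tag{4}$$

If some window is infeasible under $r$, we are done. Otherwise, an optimal solution of (3) on $I_s=[a,b]$ satisfies

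$$
\begin{aligned}
\theta\psi_s(z,r)
&=\sum_{t=a}^b\big(\theta c_t+\lambda_t^\top g_t-\lambda_{t-1}^\top x_t\big)
+\sum_{t=a}^{b-1}\lambda_t^\top r_t+\lambda_{a-1}^\top x_a-\lambda_b^\top g_b\\
&\ge\sum_{t=a}^bD_t+\sum_{t=a}^{b-1}\lambda_t^\top r_t+\lambda_{a-1}^\top q_{a-1}-\lambda_b^\top p_b .
\end{aligned}
$$

For each $t\in[n-1]$, exactly $k-1$ windows contain both $t$ and $t+1$. Exactly one window begins at $t+1$, and exactly one ends at $t$. Summing over all windows and using (4),
$$\theta\sum_s\psi_s(z,r)\ge k\sum_tD_t+\sum_{t=1}^{n-1}\lambda_t^\top\big((k-1)r_t+q_t-p_t\big)=k\sum_tD_t .$$
For $\theta=1$ this is the claim. For $\theta=0$ it is a contradiction, so some window must be infeasible. ∎

Given labels $\phi_s(\sigma)\in\mathbb R\cup\{+\infty\}$, consider the *master problem*
$$\min_z\ \Phi(z),\qquad \Phi(z)=\sum_s\phi_s(z_{I_s}).\tag{5}$$

This is a shortest path problem in a layered network with at most $Nm^k$ arcs. The arc $(s,\sigma)$ has length $\phi_s(\sigma)$ and joins the restrictions of $\sigma$ to $I_{s-1}\cap I_s$ and to $I_s\cap I_{s+1}$, where $I_{1-k}=I_{n+1}=\emptyset$. Paths from the first layer to the last correspond to schedules.

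**Corollary 3.** *With $\phi_s(\sigma)=\max\{\psi_s(\sigma,r):r\in\frac1{k-1}\Delta\}$, every schedule satisfies*
$$F_0(z)\le \frac1k\Phi(z)\le F_{1/(k-1)}(z).$$

This follows directly from Propositions 1 and 2. Deleting the arcs of infinite length therefore gives an integral network flow formulation. Each of its vertices is a feasible schedule, and every schedule with margin $1/(k-1)$ is a vertex.

In terms of the mode indicators $z_{t,i}\in\{0,1\}$, deleting the arc $(s,\sigma)$ is the *window feasibility cut*
$$\sum_{t\in I_s}z_{t,\sigma_t}\le |I_s|-1 .$$

**Remark 4.** The window length is optimal up to one period. Let $\delta<1/k$, $n=k+1$, $X_t=[0,1]$, and $x_{t+1}=x_t+y_t$ with $|y_t|\le\delta$. Use zero costs and modes $\{0,1\}$ whose only effect is to require $x_1=z_1$ and $x_n=z_n$.

Schedules with $z_1=z_n$ have margin $\delta$, by taking $y_t=-r_t$. All other schedules are infeasible because $k\delta<1$. No window contains both endpoints, so any $\Phi$ that is finite on the first group is also finite on the second.

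### B. Cut generation

Computing the labels in Corollary 3 requires maximizing convex functions over high-dimensional polytopes. We avoid this by using only the perturbations produced by Proposition 2. Doubling each perturbation before recording it forces fast termination.

**Algorithm 1.** The inputs are $\delta\in(0,1]$ and a number $\eta\in(0,1]$ specified below. Set $k=1+\lceil2/\delta\rceil$, and initialize $\phi_s(\sigma)=\psi_s(\sigma,0)+\eta$ for all $s$ and $\sigma$.

1. Find a minimizer $z$ of (5). If $\Phi(z)=\infty$, report $\mathrm{OPT}_\delta=\infty$ and stop.
2. Compute $F(z,0)$. If $kF(z,0)\le\Phi(z)$, return $z$ with an optimal trajectory and stop.
3. Compute $r$ by Proposition 2. Choose $s$ with $\psi_s(z,r)>\phi_s(z_{I_s})$, set $\phi_s(z_{I_s})=\psi_s(z,2r)$, and return to step 1.

**Theorem 5.** *With a suitable $\eta$, Algorithm 1 runs in time $m^{2k}\operatorname{poly}(L,k)=m^{O(1/\delta)}\operatorname{poly}(L)$. It either returns a feasible solution of (1) with cost at most $\mathrm{OPT}_\delta$, or correctly reports that $\mathrm{OPT}_\delta=\infty$.*

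*Proof.* Put $\delta'=2/(k-1)\le\delta$. In step 3, $\Phi(z)$ is finite and
$$\sum_s\psi_s(z,r)\ge kF(z,0)>\Phi(z),$$
so the required window exists.

*Correctness.* At all times, each label $\phi_s(\sigma)$ is at most $\psi_s(\sigma,r')+\eta$ for some $r'\in\delta'\Delta$. By Proposition 1,
$$\Phi(z')\le kF_{\delta'}(z')+N\eta\qquad\text{for every schedule }z'.$$
A stop in step 1 thus implies $\mathrm{OPT}_\delta\ge\mathrm{OPT}_{\delta'}=\infty$. A stop in step 2 gives a feasible schedule with
$$F(z,0)\le\mathrm{OPT}_{\delta'}+N\eta/k.\tag{6}$$

It remains to remove the error term when $\mathrm{OPT}_{\delta'}$ is finite. By convexity, the maximum defining $F_{\delta'}$ is attained at a vertex of $\delta'\Delta$. A rational convex quadratic program with a finite optimum has a rational optimal value of polynomial size [19]. Hence we can compute $H$, with $\log H$ polynomial in $L$ and $k$, that bounds the denominators of $\mathrm{OPT}_{\delta'}$ and of every finite $F(z,0)$.

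Two distinct numbers of this kind differ by at least $H^{-2}$. With $\eta=1/(NH^2)$, inequality (6) gives
$$F(z,0)\le\mathrm{OPT}_{\delta'}\le\mathrm{OPT}_\delta .$$

*Running time.* Call $\phi_s(\sigma)-\psi_s(\sigma,0)$ the *premium* of a finite label. Every premium starts at $\eta$. If step 3 makes a label infinite, that label is never updated again. Otherwise, convexity gives
$$
\psi_s(\sigma,2r)-\psi_s(\sigma,0)\ \ge\ 2\big(\psi_s(\sigma,r)-\psi_s(\sigma,0)\big)\ >\ 2\big(\phi_s(\sigma)-\psi_s(\sigma,0)\big),
$$
so the premium more than doubles.

The sets $P_t(z_t)$ are bounded, so all premiums are at most some $M\ge1$ with $\log M$ polynomial in $L$. There are therefore at most
$$Nm^k\big(2+\log_2(M/\eta)\big)$$
updates. Each iteration solves one shortest path problem and polynomially many linear and convex quadratic programs. By (4), every perturbation is built from vertices of the sets $X_t$, so the numbers involved keep polynomial size throughout. ∎

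**Corollary 6.** *Let $\delta_0,\varepsilon\in(0,1]$. Suppose an optimal schedule $z^*$ satisfies $F_{\delta_0}(z^*)\le\mathrm{OPT}_0+\Gamma<\infty$. Then a feasible solution with cost at most $\mathrm{OPT}_0+\varepsilon\Gamma$ can be computed in time $m^{O(1/(\varepsilon\delta_0))}\operatorname{poly}(L)$.*

*Proof.* Convexity gives
$$F_{\varepsilon\delta_0}(z^*)\le(1-\varepsilon)F_0(z^*)+\varepsilon F_{\delta_0}(z^*).$$
Apply Theorem 5 with $\delta=\varepsilon\delta_0$. ∎

**Remark 7.** Corollary 6 assumes nothing about schedules other than $z^*$, and constraints may be active on the optimal trajectory. Suppose some trajectory for $z^*$ has slack $\alpha_i$ in inequality $i$. Suppose also that, under some linear feedback along $z^*$, perturbations in $\Delta$ change the left side of that inequality by at most $\gamma_i$. By linearity, $z^*$ has every margin $\delta$ with $\delta\gamma_i\le\alpha_i$ for all $i$. Uniform bounds on these slacks and gains give a margin independent of $n$, even for an open-loop unstable plant.

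### C. Windows of blocks

The argument does not require each stage to be a single period. A *block* is an interval of periods together with a mode word on that interval. Given a list $\mathcal B$ of blocks, a *tiling* $T$ is a sequence of blocks from $\mathcal B$ whose intervals partition $[n]$. It determines a schedule. Define $F_\delta(T)$ as in (2), but require $r_t=0$ whenever $t$ and $t+1$ belong to the same block.

**Proposition 8.** *For $\delta\in(0,1]$, in time $(|\mathcal B|+1)^{O(1/\delta)}\operatorname{poly}(L)$ one can find a feasible solution of (1) with cost at most $\min_TF_\delta(T)$, or correctly report that this minimum is infinite.*

*Proof.* Treat a block on $[a,b]$ as one stage. Its state is $x_a$, and all its other variables form the input. Its polytope includes the internal dynamics, and its outgoing map is $g_b$. Propositions 1 and 2 then apply to the chain of stages in any tiling.

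Pad each tiling with $k-1$ empty blocks at both ends. A window becomes a $k$-tuple of consecutive blocks, and its subproblem depends only on that tuple. There are at most $(|\mathcal B|+1)^k$ tuples. A tiling has at most $N$ windows, all with distinct tuples.

Assign one label to each tuple. The master problem is again an acyclic shortest path problem, whose nodes are $(k-1)$-tuples, with separate all-empty source and sink. The proof of Theorem 5 now applies with tilings in place of schedules. ∎

Taking $\mathcal B$ to be the at most $mn^2$ blocks with a constant mode gives the following.

**Corollary 9.** *Theorem 5 remains true if the perturbations in (2) are allowed only at times $t$ with $z_t\ne z_{t+1}$, with running time $(mn)^{O(1/\delta)}\operatorname{poly}(L)$.*

Another choice of blocks gives exact global optimality. Let $d(z,z')$ be the number of periods in which two schedules differ.

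**Corollary 10.** *Let $\delta_0\in(0,1]$ and $\Gamma,\kappa>0$ be given. Suppose (1) is feasible and an optimal schedule $z^*$ satisfies:*

1. *$F(z^*,r)\le\mathrm{OPT}_0+\Gamma\,|\{t:r_t\ne0\}|$ for all $r\in\delta_0\Delta$;*
2. *$F(z,0)\ge\mathrm{OPT}_0+\kappa\,d(z,z^*)$ for all $z$.*

*Then (1) can be solved exactly in time $(mn)^{O(1/\delta)}\operatorname{poly}(L)$, where $\delta=\delta_0\min\{1,\kappa/(4\Gamma)\}$.*

*Proof.* Start from any schedule $z$, feasible or not. Let $\mathcal B$ contain all single-period blocks and the restrictions of $z$ to all intervals. Then $z^*$ has a tiling $T$ with at most $2d(z,z^*)$ internal boundaries. Condition 1 and convexity give
$$F_\delta(T)\le\mathrm{OPT}_0+\frac{\delta}{\delta_0}\,2\Gamma\,d(z,z^*)\le\mathrm{OPT}_0+\frac\kappa2\,d(z,z^*).$$

By condition 2, the schedule $z'$ returned by Proposition 8 satisfies $d(z',z^*)\le d(z,z^*)/2$. After $\lfloor\log_2n\rfloor+1$ repetitions the distance is zero. ∎

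## IV. Infinite-horizon control under disturbances

We now let the modes and inputs react to disturbances. The data are time-invariant, and $x_1$ is given. The disturbances $\omega_t$ are i.i.d. on $[S]$, $S\ge2$, with positive rational probabilities. In period $t$, the controller observes $\omega_t$ and chooses $z_t$ and $y_t$ subject to
$$v_t\in P(\omega_t,z_t)\subseteq X\times\mathbb R^{d_y},\qquad x_{t+1}=g(\omega_t,z_t,v_t)+r_t .$$
The sets, maps and costs have the same form as in (1), and $0\le c(\omega,z,v)\le C$ on $P(\omega,z)$. The actual plant has $r=0$.

A policy is *$\delta$-robust* if it has three properties:

- The mode $z_t$ is a function of $\omega_1,\dots,\omega_t$.
- The input $y_t$ is affine in $r_1,\dots,r_{t-1}$, with coefficients that are arbitrary functions of $\omega_1,\dots,\omega_t$.
- The constraints hold forever, for all disturbances and all $r_t\in\delta(X-X)$.

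Such a policy may have unbounded memory. Let $J_\delta$ be the infimum, over these policies, of $\liminf_n\frac1n\sum_{t\le n}\mathbb Ec_t$ evaluated at $r=0$.

**Theorem 11.** *Let $\delta,\varepsilon\in(0,1]$ be rational numbers included in the input, and let $k=1+\lceil1/(\varepsilon\delta)\rceil$. In time $m^{O(S^k)}\operatorname{poly}(L)$, one can correctly report that no $\delta$-robust policy exists, or construct a causal controller for the actual plant. The controller satisfies all constraints for every disturbance sequence, and*
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb Ec_t\le J_\delta+\varepsilon C .$$

The proof replaces mode words by contingency plans. It then averages the trajectories of overlapping plans.

### A. Plans

A *plan* $\pi$ assigns a mode to each disturbance word of length $1,\dots,k$. There are at most $m^{2S^k}$ plans. We say that $\pi'$ *follows $\pi$ after $\omega$* if $\pi'(h)=\pi(\omega h)$ for every word $h$ of length $1,\dots,k-1$.

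A *realization* of $\pi$ consists of a starting state in $X$ and, for each word $h$ of length $j\le k$, an input $y_h$ that is affine in $r_1,\dots,r_{j-1}$. With the modes given by $\pi$, the resulting trajectory must satisfy
$$v_j\in P(\omega_j,z_j),\qquad g(\omega_j,z_j,v_j)\in X,\qquad j\in[k],\tag{7}$$
for all disturbances and all perturbations in $\delta(X-X)$. Let $\phi(\pi)$ be the least expected $k$-period cost of a realization at $r=0$. Call $\pi$ *initial* if it has a realization starting at $x_1$.

Each inequality in (7) is affine in $r$, with coefficients affine in the unknowns. Linear programming duality turns the requirement that it hold for all $r$ into a linear system of polynomial size. Thus $\phi(\pi)$, an optimal realization, and an initial realization when one exists are computable in time polynomial in $L$ and $S^k$.

Let $W$ be the largest set of realizable plans in which every plan has a follower in $W$ after every $\omega$. It is found by repeatedly deleting plans that violate this condition.

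Consider any $\delta$-robust policy. Fix $\omega_1,\dots,\omega_{s-1}$ and set $r_1=\dots=r_{s-1}=0$. The next $k$ periods of the policy define a plan $\pi_s$ and a realization of it. The second condition in (7) holds because the next perturbation may be zero. Hence
$$\phi(\pi_s)\le\mathbb E\Big[\sum_{t=s}^{s+k-1}c_t\ \Big|\ \omega_1,\dots,\omega_{s-1}\Big].\tag{8}$$
Moreover, $\pi_1$ is initial, and $\pi_{s+1}$ follows $\pi_s$ after $\omega_s$. All these plans therefore lie in $W$. If $W$ contains no initial plan, we report that no $\delta$-robust policy exists.

Otherwise, form a Markov decision process with states $(\pi,\omega)\in W\times[S]$ and cost $\phi(\pi)$. An action selects a follower $\pi'\in W$ of $\pi$ after $\omega$. The next state is $(\pi',\omega')$ with a fresh disturbance $\omega'$.

Every finite Markov decision process has a stationary deterministic policy whose average cost, from each state, is at most the lower limiting average cost of any history-dependent policy. Such a policy is computable by linear programming [20, Ch. 9]. Use it, starting from the initial plan in $W$ with the least expected average cost.

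By (8), a $\delta$-robust policy with cost $J$ induces a policy of this process with lower limiting average cost at most $kJ$. The plans $\pi_1,\pi_2,\dots$ that we generate therefore satisfy
$$\lim_{n\to\infty}\frac1n\sum_{s\le n}\mathbb E\phi(\pi_s)\le kJ_\delta .\tag{9}$$
These computations fit within the stated time bound.

### B. The controller

The controller simulates *copies* of the plant indexed by $s\ge2-k$. For $s\ge2$, copy $s$ runs an optimal realization of $\pi_s$ in periods $s,\dots,s+k-1$. For $s\le1$, copy $s$ runs the initial realization of $\pi_1$ in periods $1,\dots,s+k-1$.

Exactly $k$ copies are active in period $t$. By the follower relation, they all prescribe the mode $\pi_t(\omega_t)$. The controller applies that mode and the average of their inputs.

Write $v_t^s=(x_t^s,y_t^s)$ for copy $s$, and put $g_t^s=g(\omega_t,z_t,v_t^s)$. After period $t$, copy $t-k+1$ expires and copy $t+1$ starts. The controller gives each of the $k-1$ continuing copies the artificial perturbation
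$$\rho_t=\frac{g_t^{\,t-k+1}-x_{t+1}^{\,t+1}}{k-1}.\tag{10}$$
This uses only $\omega_1,\dots,\omega_t$.

*Feasibility.* We show by induction that all copies satisfy (7) and that the plant state is the average of their states. Both statements hold in period 1.

Suppose they hold through period $t$. Both points in the numerator of (10) lie in $X$, so $\rho_t\in\varepsilon\delta(X-X)$. Hence the copies satisfy (7) in period $t+1$. Their average state is
$$
\frac1k\Big(\sum_{s=t-k+2}^{t}(g_t^s+\rho_t)+x_{t+1}^{\,t+1}\Big)
=\frac1k\sum_{s=t-k+1}^{t}g_t^s
=g(\omega_t,z_t,v_t)=x_{t+1},
$$
because $g$ is affine. This completes the induction. Each $v_t$ is an average of points in $P(\omega_t,z_t)$, so the plant satisfies its constraints.

*Cost.* For fixed disturbances, each copy is affine in its perturbations:
$$v_t^s(\rho)=(1-\varepsilon)v_t^s(0)+\varepsilon v_t^s(\rho/\varepsilon).$$
Both points on the right are feasible. Convexity and $0\le c\le C$ give $c(v_t^s(\rho))\le c(v_t^s(0))+\varepsilon C$.

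The plan $\pi_s$ depends only on disturbances before period $s$. For $s\ge2$, the expected unperturbed cost of copy $s$ is therefore $\mathbb E\phi(\pi_s)$. The copies with $s\le1$ cost at most $k^2C$ in total. Applying convexity to the average of the copies yields
$$\sum_{t\le n}\mathbb Ec_t\le\frac1k\sum_{s=2}^n\mathbb E\phi(\pi_s)+\varepsilon Cn+kC .$$
Together with (9), this proves Theorem 11. ∎

## V. Lower bounds

The dependence on the margin is already necessary for deciding feasibility. We use the exponential time hypothesis (ETH), which implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$ [21].

**Theorem 12.**

*(a) Under ETH, no deterministic algorithm with running time $2^{o(1/\delta)}\operatorname{poly}(L)$ distinguishes $\mathrm{OPT}_\delta<\infty$ from $\mathrm{OPT}_0=\infty$, even for $m=2$.*

*(b) In the model of Section IV, no deterministic algorithm with running time $2^{2^{o(1/\delta)}}\operatorname{poly}(L)$ distinguishes plants with a $\delta$-robust policy from plants with no $0$-robust policy, even for $m=S=2$. This part needs no complexity assumption.*

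The proofs are in the Appendix. For $m=S=2$, Theorems 5 and 11 solve these two problems in time $2^{O(1/\delta)}\operatorname{poly}(L)$ and $2^{2^{O(1/\delta)}}\operatorname{poly}(L)$, respectively.

## VI. Conclusion

Windows of about $1/\delta$ periods are sufficient, and in the worst case necessary, to separate infeasible schedules from schedules with margin $\delta$. With windows twice as long, the required cuts can be generated in polynomial time for fixed $\delta$. The result is an exactly feasible solution with cost at most $\mathrm{OPT}_\delta$, obtained without branching or a state-space grid. Under finitely many disturbance values, a related construction competes with affine robust policies over an infinite horizon. It remains open whether similar guarantees hold against policies whose modes also react to the perturbations.

## Appendix

### A. Proof of Theorem 12(a)

Take a 3-CNF formula with $\nu$ variables and $d_x$ clauses. Set $n=\nu+1$, use zero costs, and let $z_t\in\{0,1\}$ be the value of variable $t$. Start at $x_1=0$. In period $t\le\nu$, add one to each coordinate whose clause is satisfied by this value. These dynamics have the form $x_{t+1}=x_t+C_tz_t+f_t$, so they belong to the model of [1]. Let
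$$X_t=[-1,4]^{d_x}\ \ (2\le t\le\nu),\qquad X_n=[\tfrac12,4]^{d_x},\qquad \delta=\frac1{10\nu}.$$

The accumulated perturbation of any coordinate is at most $5\delta\nu=\frac12$. A satisfying assignment keeps the unperturbed counts in $[0,3]$ and ends with every count at least one. It therefore has margin $\delta$.

If the formula is unsatisfiable, every schedule ends with a zero count and is infeasible. Since $1/\delta=10\nu$, the claim follows. ∎

### B. Proof of Theorem 12(b)

By the time hierarchy theorem [22], some language in EXPTIME cannot be decided in time $O(2^\ell)$ on inputs of length $\ell$. Every language in EXPTIME is accepted by an alternating machine using polynomial space [23]. We may assume that every computation halts and that each nonhalting configuration has two successors, possibly equal.

*A Boolean game.* Positions are vectors $b\in\{0,1\}^\nu$, where $\nu=2^q\le\operatorname{poly}(\ell)$. An adversary chooses $\omega\in\{0,1\}$, and the player must answer with $b'$ satisfying a 3-CNF formula $\Psi(b,\omega,b')$.

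The formula states that the configuration stored in $b'$ is a nonrejecting successor of the one stored in $b$. At a universal configuration, it must be the successor selected by $\omega$. Accepting configurations are their own successors. The remaining bits of $b'$ store the gate values of a circuit that checks these conditions.

The formula and the starting position $b_1$ are computable in polynomial time. The player can continue forever exactly when the machine accepts.

*The plant.* The state is $(a^0,\dots,a^q)$, with $a^j\in[-1,2]^{\nu/2^j}$, and it starts at $(b_1,0,\dots,0)$. The input is $y\in[0,1]^\nu$, and the costs are zero. The next value of $a^0$ is $y$. The next value of $a^{j+1}$ is the first or second half of $a^j$, as selected by $\omega$.

For $z\in\{0,1\}$, the polytope $P(\omega,z)$ imposes these bounds and two further conditions:

1. $|a^q-z|\le\frac1{10}$.
2. In each clause of $\Psi(a^0,\omega,y)$, the literal values sum to at least $\frac12$. The negation of a variable $u$ has value $1-u$.

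Set $\delta=1/(30(q+1))$.

*If the machine accepts,* let $y_t$ be the player's winning move, and let $z_t$ be the unperturbed value of $a^q$. Both depend only on the disturbances. Each state coordinate accumulates at most $q+1$ perturbations of size at most $3\delta$. It therefore stays within $\frac1{10}$ of its unperturbed Boolean value. The bounds and condition 1 hold, and every clause has sum at least $\frac7{10}$. This policy is $\delta$-robust.

*If a $0$-robust policy exists,* fix a history through period $t$ and any coordinate of $y_t$. Some choice of $\omega_{t+1},\dots,\omega_{t+q}$ carries that coordinate unchanged to $a^q$ in period $t+q+1$. The policy is feasible for every continuation, so condition 1 forces the coordinate to lie within $\frac1{10}$ of $0$ or $1$.

Round every input to the nearest Boolean vector. A clause that is false after rounding had sum at most $\frac3{10}$ before rounding, contrary to condition 2. The rounded inputs thus form a winning strategy, and the machine accepts.

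The plant has size polynomial in $\ell$, and $1/\delta=O(\log\ell)$. An algorithm with the stated running time would decide the language in time $2^{\ell^{o(1)}}\operatorname{poly}(\ell)$, a contradiction. ∎
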